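# Steered Frequent Directions: One-Pass Relative Error in Every Finite Schatten Norm with Optimal Sketch Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study rank-$k$ approximation of a matrix $A$ whose rows, each of length $d$, are seen once. Frequent Directions (FD) and Liao's generalization of it store $\ell$ rows. Their best guarantee is a factor $\ell/(\ell-k)$ in squared Frobenius error. We extend this theorem, with the same constant, to the $p$-th power of every Schatten $p$-norm with $p<\infty$.

For $p>2$, FD itself needs $\Omega(d^{2-2/p})$ memory to reach even a constant factor. We give a randomized algorithm that stores $\ell+O(1)$ rows and $d^{1-2/p}\,\mathrm{poly}(\ell,\Lambda)$ further numbers, where $p$ is fixed and $\Lambda$ is a logarithmic precision parameter. It bounds each singular value of the residual separately. Its covariance error is nearly that of the offline SVD of the same size, so the guarantee is stronger for $p=2$ as well. For $p\le2$ we show that the existing deterministic algorithms already suffice. Finally, for every $p$, a factor $1+\epsilon$ requires $\Omega(dk/\epsilon)$ bits. In large dimension this determines the one-pass space complexity up to the word size.

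**Keywords:** Frequent Directions, SVD, Schatten Norms, Streaming Algorithms, Relative Error, Space Complexity

## 1. INTRODUCTION

Data matrices are often too large to store, and their rows have to be summarized as they arrive. In this paper, matrix sketching means the following task. The rows of an $n\times d$ matrix $A$ arrive in an arbitrary order that is fixed in advance. After one pass we output a matrix $B$ with few rows and an orthogonal projection $P$ of rank at most $k$.

Write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$, and $\|X\|$ for its spectral norm. Its Schatten $p$-norm is $\|X\|_p=(\sum_i\sigma_i(X)^p)^{1/p}$, so $p=2$ gives the Frobenius norm $\|X\|_F$. Let $A_k$ be the rank-$k$ truncated SVD of $A$. We use two criteria.

1. **Additive error:** $\|A^TA-B^TB\|$ should be small.
2. **Relative error:** $\|A-AP\|_p^p/\|A-A_k\|_p^p$ should be close to 1.

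The main theorem of Liao [13] bounds the second quantity for $p=2$. For a Generalized Frequent Directions (GFD) algorithm the bound is $w/(w-k)$, where $w\le\ell$ depends on the shrinking weights. The best case, $\ell/(\ell-k)$, is the bound of [6, 5]. Its order in $\ell$ is optimal [20].

The Frobenius guarantee says little when the spectrum has a long flat tail. An algorithm can then miss the largest singular direction entirely and still have ratio $1+o(1)$. Larger $p$ penalizes such a miss more heavily.

### 1.1 Summary of the contributions

Fix $p\ge2$ and $1\le k<\ell$, and let $\omega=\|A-A_k\|_p$. Let $0<\gamma\le 1/2$ be an accuracy parameter. Our algorithm, **Steered FD**, stores
$$\ell d+O(d)+\big(k\,d^{1-2/p}+\ell^2\big)(\Lambda/\gamma)^{O(p)}\tag{1}$$
numbers, where $\Lambda$ is defined below. It succeeds with probability at least $0.9$. Note that $\gamma$ does not enter the terms that are linear in $d$.

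1. **Additive error (Theorem 1).** The sketch has $\ell-1$ rows and error at most $((1+4\gamma)\sigma_\ell(A)+6\gamma\omega)^2$. No matrix with $\ell-1$ rows has error below $\sigma_\ell(A)^2$.
2. **Relative error (Theorem 2, the main result).** For every $i$,
$$\sigma_i(A-AP)\le(1+4\gamma)\,\sigma_{\min(k+i,\ell)}(A)+6\gamma\omega .$$
With one more row and $\gamma=1/(24p\ell^3)$, a single output satisfies
$$\|A-AP\|_s^s\le\frac{\ell}{\ell-k}\,\|A-A_k\|_s^s\qquad\text{for all }s\in[1,p].$$
3. **Deterministic sketches (Theorem 3).** The GFD bound $w/(w-k)$ holds simultaneously for all exponents in $(0,2]$.
4. **Optimality (Theorem 4).** For every fixed $p>0$, small $\epsilon$ and $d\ge k/\epsilon$, a factor $1+\epsilon$ requires $\Omega(dk/\epsilon)$ bits.

**Model.** As in the analyses of FD, the upper bounds count real numbers and assume exact arithmetic and SVDs. We also draw Gaussian random numbers. For Theorems 1 and 2 the input is scaled so that $\|A\|_F\le1$, and the algorithm is given an integer $\Lambda\ge10$ with
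$$n,\ d,\ 1/\gamma,\ 1/\omega\ \le\ 2^\Lambda .$$
It is not given $\omega$.

For integer matrices with $\tau$-bit entries and rank above $k$, one can take $\Lambda=O(k(\tau+\log nd)+\log(1/\gamma))$. Indeed, before scaling, a nonzero minor of order $k+1$ gives $\sigma_1^k\sigma_{k+1}\ge1$. For inputs of rank at most $k$, a basis kept in $k$ extra rows gives an exact $P$.

### 1.2 Steering a sketch

The algorithm comes from the following reasoning.

- A full buffer must discard some combination of its rows.
- FD controls what it has discarded through a single number, the total shrinkage. This is why its error depends on the Frobenius norm of the tail.
- If we knew the covariance of everything discarded, we could spread the losses so that they never exceed $\sigma_\ell(A)^2$ in any direction.
- That covariance has $d^2$ entries. However, the right choice depends only on the inner products between rows.
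- So we compute a short **guide** vector for each row, with nearly the same inner products. We make each decision on the guides and repeat it on the true rows.

Most of the work is in producing the guides online and in $o(d)$ memory, when only a Schatten norm of the tail is small.

### 1.3 Background

Several ingredients have earlier sources.

- Van der Veen's Schur method [18] computes online an approximation of minimal rank within a given spectral tolerance. Lemma 1 is a form of this idea.
- Li and Woodruff [12] choose a left subspace from a column sketch and carry it to the row space. They also handle small singular values by interlacing. We use both steps.
- Our filter is the least-mean-squares filter. Inequality (4) is a version of its energy bound [8].
- Lemma 3 is the dyadic bound for triangular truncation [11]. Lemma 4 is a standard property of the transform of Ailon and Chazelle [1]; see [4].
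- Growing subspaces are used in online PCA [10]. Related volume arguments appear in [3].
- The lower bound follows the indexing strategy of Woodruff [20].

## 2. FREQUENT DIRECTIONS AND ITS STEERED VERSION

### 2.1 Previous algorithms

**FD and GFD [14, 6, 5, 13].** When the buffer fills, these algorithms decrease its squared singular values and remove the rows that become zero. Later variants improve the running time [9] or the constant in the additive bound [15].

*Advantages:* FD is deterministic and has the optimal sketch size for $p=2$.

*Disadvantages:* All these bounds involve $\|A-A_k\|_F$, and FD does fail for $p>2$. To see this, take $k=1$ and stream $j$ blocks. Each block consists of $e_1$ and $\ell-1$ new standard basis vectors. End with one more new basis vector, so that $d=j(\ell-1)+2$. Every block empties the buffer, so FD outputs the last row. Its cost is at least $j^{p/2}$, while the optimum is $d-1$. A constant ratio therefore needs $\ell=\Omega(d^{1-2/p})$.

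**Schatten norm algorithms [12, 2].**

*Advantages:* They reach ratio $1+\epsilon$ for every $p\ge1$.

*Disadvantages:* The sketches of Li and Woodruff [12] have $d^{1-2/p}\mathrm{poly}(k/\epsilon)$ rows for $p>2$, up to logarithmic factors. For $p<2$ they have polynomially more than $k/\epsilon$ rows. Bakshi, Clarkson and Woodruff [2] use memory linear in the dimension, but make $O(p^{1/6}\epsilon^{-1/3}\log(d/\epsilon))$ passes. They ask for the optimal single-pass space when $p\ne2$ [2, Appendix C]. Their model allows entry updates. We answer the version in which rows arrive whole.

**Oja's algorithm on adversarial streams [16].**

*Advantages:* Price and Xun approximate the top eigenvector in one pass and nearly linear space, with a spectral bound on the tail.

*Disadvantages:* Their theorem is for $k=1$ and needs a polylogarithmic spectral ratio.

### 2.2 Our algorithm

Pad with zeros so that $n\ge\ell$ and $d$ is a power of two. Set
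$$\Xi=128\Lambda^3/\gamma,\qquad L=k+\lceil\Xi^p\rceil,\qquad \kappa=k+d^{1-2/p}\Xi^2,$$
$$m=\lceil40\kappa\Lambda^2/\gamma^2\rceil,\qquad R=5\Lambda L(4\Lambda+1),\qquad \zeta=2^{-6\Lambda}.$$

The main routine keeps a buffer $B$ of true rows, a matching buffer $H$ of guides, and the $R\times R$ covariance $C$ of all guides. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order.

**Algorithm 1: Steered FD**

1. Start with $B,H$ empty and $C=0$.
2. For $t=1,\dots,n$:
   - Let $g_t=\mathrm{Guide}(a_t)$. Append $a_t^T$ to $B$ and $g_t^T$ to $H$. Add $g_tg_t^T$ to $C$.
   - If $B$ has $\ell$ rows, call $\mathrm{ReduceRank}(\lambda_\ell(C)+t\zeta,\ \ell-1)$.
3. Output $B$.
4. Let $\theta=\lambda_\ell(C)+(n+1)\zeta$ and $r=\max(k,\#\{i:\lambda_i(C)>\theta\})$. Call $\mathrm{ReduceRank}(\theta,r)$.
5. Let $v_j$ be the $j$-th eigenvector of $C$. Choose an $r\times k$ matrix $Z$ with orthonormal columns such that $Z^THv_j=0$ for $k<j\le r$.
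6. Output the projection $P$ onto the row space of $Z^TB$, represented by a basis.

**Algorithm 2: ReduceRank$(\theta,r)$**

1. Let $D=\theta I-(C-H^TH)$.
2. Let $U$ be an orthonormal basis for the span of the top $r$ eigenvectors of $HD^{-1}H^T$.
3. Replace $B$ by $U^TB$ and $H$ by $U^TH$.

The guide first shortens each row using $\Pi=\sqrt{d/m}\,\mathcal D\mathcal H\mathcal S$. Here $\mathcal D$ is a diagonal matrix of independent random signs and $\mathcal H$ is the orthogonal Hadamard matrix. The matrix $\mathcal S$ selects $m$ columns independently and uniformly.

Since $\omega$ is unknown, the guide tries every scale $\rho\in\{1,\frac12,\dots,2^{-4\Lambda}\}$. Each scale has a subspace $W_\rho\subseteq\mathbb R^m$, initially zero. It also has its own chain of independent routines $\mathrm{Halve}(s)$, for $s=1,\frac12,\frac14,\dots$ as long as $s\ge4\Lambda^2\rho$. We write $P_W$ for the orthogonal projection onto $W$.

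**Algorithm 3: Guide$(a)$**

1. Let $x=\Pi^Ta$.
2. For each $\rho$:
   - Give $x$ to the first routine of the chain. Each later routine receives the row emitted by the one before it.
   - Let $S$ be the stack of the buffers $B'$ of the chain.
   - While $\dim W_\rho<5\Lambda L$ and $\|S(I-P_{W_\rho})\|>2\rho$, add $S^Tu$ to $W_\rho$. Here $u$ is a top left singular vector of $S(I-P_{W_\rho})$.
3. Extend the current orthonormal list $w_1,w_2,\dots$ to a basis of $\sum_\rho W_\rho$.
4. Return $(\langle x,w_1\rangle,\langle x,w_2\rangle,\dots)$, padded with zeros to length $R$.

**Algorithm 4: Halve$(s)$**

Set $b=2\Lambda$, $\eta=(2b/s)^2$, $q=4096Lb^5$ and $h=2q+1$. Draw an $m\times h$ standard Gaussian matrix $\Omega$. Start with empty buffers $B',H'$ and zero $m\times h$ matrices $J_1,\dots,J_b$. On receiving a row $y$:

1. Let $\phi=\Omega^Ty$.
2. For $j=1,\dots,b$, compute
$$e=\frac{\phi-\eta J_j^Ty}{1+\eta\|y\|^2/2},\qquad J_j\leftarrow J_j+ye^T,\qquad\phi\leftarrow\phi-e.$$
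3. Append $y^T$ to $B'$ and $\phi^T$ to $H'$. If they have at most $h$ rows, emit $0$.
4. Otherwise, choose a unit vector $u$ with $H'^Tu=0$ and emit $B'^Tu$. Then multiply both buffers on the left by $U^T$, where $U$ is an orthonormal basis of $u^\perp$.

### 2.3 Relation to previous algorithms

If each row is its own guide and $D$ is replaced by $I$, Algorithm 2 is the truncation step of incremental SVD. GFD repairs that step by shrinking the retained singular values. We repair it by changing the metric: a direction in which much has already been discarded receives a large weight in $D^{-1}$.

## 3. ANALYSES

### 3.1 Notations

- $Y^{(t)}$ consists of the first $t$ rows of $Y$. Singular values and eigenvalues beyond the size of a matrix are zero.
- $X=A\Pi$, and $G$ is the $n\times R$ matrix of guides.
- $\nu=\omega/\Xi$. Our assumptions give $\nu\ge2^{-4\Lambda}$.
- A buffer changes only by appending a row, or by multiplication with some $U^T$ where $U$ has orthonormal columns. So at time $t$ we have $B=M^TA^{(t)}$ and $H=M^TG^{(t)}$ for a common matrix $M$ with orthonormal columns. This matrix is never stored. The same remark applies to $B'$ and $H'$.

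We use the interlacing inequalities
$$\sigma_{k+i}(A)\le\sigma_i(A-AP)\le\sigma_i(A),\tag{2}$$
valid for every orthogonal projection $P$ of rank at most $k$. The probabilistic facts we cite are stated in the Appendix.

### 3.2 Six Lemmas for the Error Bounds

**Lemma 1 Motivation:** We first show that the rank reductions lose essentially no more of the guide than an offline SVD would.

**Lemma 1:** In every call of $\mathrm{ReduceRank}(\theta,r)$ we have $D\succ0$. After the call, $C-H^TH\preceq\theta I$.

**Proof:** The matrix $C-H^TH$ is initially zero and does not change when a row is appended. The thresholds $\theta$ strictly increase from call to call. So, by induction, $D\succ0$ at the start of a call.

In every call, $C$ has at most $r$ eigenvalues above $\theta$. Put $Y=HD^{-1/2}$. Then
$$Y^TY-I=D^{-1/2}(C-\theta I)D^{-1/2}.$$
By Sylvester's law of inertia, $\sigma_{r+1}(Y)\le1$. The columns of $U$ span the top $r$ left singular vectors of $Y$, so $Y^T(I-UU^T)Y\preceq I$. This says $H^T(I-UU^T)H\preceq D$, or equivalently $C-H^TUU^TH\preceq\theta I$. □

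**Lemma 2 Motivation:** A Schatten norm depends on all singular values of the residual. Step 5 of Algorithm 1 makes those above the threshold exactly optimal for the guide.

**Lemma 2:** Let $M,\theta$ be as after step 4 of Algorithm 1. Put $N=MZ$ and $Q=I-NN^T$. Then for all $i$,
$$\sigma_i(QG)^2\le\max\big(\sigma_{k+i}(G)^2,\ \theta\big).$$

**Proof:** Let $F(y)=\|G^Ty\|^2-\theta\|y\|^2$. Lemma 1 gives $\|(I-MM^T)G\|^2\le\theta$, so $F\le0$ on $\ker M^T$. If $r=k$, then $Q=I-MM^T$ and we are done.

Suppose $r>k$, and let $\mathcal U$ be the span of $Gv_{k+1},\dots,Gv_r$. It has dimension $r-k$ and is invariant under $GG^T$. The form $F$ is positive on its nonzero vectors, so $\mathcal U\cap\ker M^T=0$. Also $N^TGv_j=Z^THv_j=0$ for $k<j\le r$. Counting dimensions,
$$\ker N^T=\ker M^T\oplus\mathcal U .$$

Take $y\in\ker N^T$ orthogonal to $\mathcal U$. There is $u\in\mathcal U$ with $y+u\in\ker M^T$. By invariance of $\mathcal U$, we have $F(y)+F(u)=F(y+u)\le0$. Hence $F(y)\le0$.

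Thus $QGG^TQ$ has the eigenvalues $\sigma_{k+1}(G)^2,\dots,\sigma_r(G)^2$ on $\mathcal U$. On $\mathcal U^\perp$ its eigenvalues are at most $\theta$. □

**Lemma 3 Motivation:** An online computation sees only the past, which produces triangular matrices. We need to bound their norms in two places.

**Lemma 3:** Let $(V_{ij})_{i,j\le n}$ be a block matrix. Suppose that, for every $t$, the corner $(V_{ij})_{i\le t\le j}$ has norm at most $c$. Then setting all blocks with $i>j$ to zero gives a matrix of norm at most $2\Lambda c$. This remains true if the diagonal blocks are halved.

**Proof:** Group the pairs $i<j$ by the highest binary digit in which $i-1$ and $j-1$ differ. There are at most $\Lambda$ groups. Each is a union of rectangles with disjoint row sets and disjoint column sets, and each rectangle lies in a corner. So each group has norm at most $c$. The diagonal contributes at most $c$ more. □

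**Lemma 4 Motivation:** The next lemma lets the guide work in dimension $m$ instead of $d$.

**Lemma 4:** With probability at least $0.98$, all $y\in\mathbb R^n$ satisfy
$$\big|\,\|X^Ty\|-\|A^Ty\|\,\big|\le\gamma\|A^Ty\|+\nu\|y\|.\tag{3}$$
In that case $\|X\|\le2$ and $\sigma_{L+1}(X)\le3\nu$.

**Proof:** Let $\Psi=(AA^T+\nu^2I)^{-1/2}A$. Then $\|\Psi\|\le1$. By Hölder's inequality,
$$\|\Psi\|_F^2\le k+\|A-A_k\|_F^2/\nu^2\le\kappa .$$
Each column of $\Psi\mathcal D\mathcal H$ is a randomly signed sum of vectors whose squared norms add up to at most $\kappa/d$. By Fact A.1, all columns have squared norm at most $8\Lambda\kappa/d$, except with probability $d(n+1)e^{-4\Lambda}<0.01$.

Fix such signs. The matrix $\Psi\Pi\Pi^T\Psi^T-\Psi\Psi^T$ is a sum of $m$ independent copies of $(d\,ff^T-\Psi\Psi^T)/m$, where $f$ is a uniformly random column. These terms have mean zero. Both their norms and their total variance are at most $8\Lambda\kappa/m$. By Fact A.2, the sum has norm at most $\gamma$, except with probability $2n\exp(-\gamma^2m/(20\Lambda\kappa))<0.01$. Therefore
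$$\big|\,\|X^Ty\|^2-\|A^Ty\|^2\big|\le\gamma\big(\|A^Ty\|^2+\nu^2\|y\|^2\big).$$
Taking square roots in each direction gives (3).

Finally, $(L+1-k)\sigma_{L+1}(A)^p\le\omega^p$, so $\sigma_{L+1}(A)\le\nu$. The last two claims follow from (3) and the min-max principle. □

**Lemma 5 Motivation:** Algorithm 4 removes enough from a stream to halve the bound on its spectral norm. The power method would do this in several passes. We use powers of a lower triangular matrix, which can all be applied in one pass.

**Lemma 5:** Run $\mathrm{Halve}(s)$ on a fixed $n\times m$ matrix $Y$, and let $Y'$ be the matrix of emitted rows. After every step $t$,
$$Y^{(t)T}Y^{(t)}=B'^TB'+Y'^{(t)T}Y'^{(t)}.$$
Suppose that $\|Y\|\le2s$, $\sigma_{L+1}(Y)\le\rho$ and $s\ge4\Lambda^2\rho$. Then $\|Y'\|\le s$ with probability at least $1-2^{-\Lambda}$.

**Proof:** The identity holds because $UU^T+uu^T=I$ in step 4.

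*The filter.* For symmetric $K$, let $\mathrm{tri}(K)$ be its lower triangular part with the diagonal halved. Put
$$\Gamma=\eta\,\mathrm{tri}(YY^T),\qquad T=I-(I+\Gamma)^{-1}=\Gamma(I+\Gamma)^{-1}.$$
Each iteration of step 2 solves a system with matrix $I+\Gamma$ by forward substitution and subtracts the solution from its input. So each iteration applies $T$. The rows appended to $H'$ are therefore those of $\Phi=T^bY\Omega$.

*The filter changes $Y$ only a little.* Since $\Gamma+\Gamma^T=\eta YY^T$, every $z$ satisfies
$$\|(I+\Gamma)z\|^2=\|z\|^2+\|\Gamma z\|^2+\eta\|Y^Tz\|^2 .$$
Hence $\|(I+\Gamma)^{-1}\|\le1$ and $\|T\|\le1$. The same identity for $\Gamma^T$ gives $\|Y^T(I+\Gamma^T)^{-1}\|\le\eta^{-1/2}$, that is,
$$\|(I-T)Y\|\le\eta^{-1/2}.\tag{4}$$
Writing $I-T^b=\sum_{j<b}T^j(I-T)$, we obtain
$$\|Y-T^bY\|\le b\,\eta^{-1/2}=s/2.\tag{5}$$

*The filtered matrix is very close to low rank.* Split $YY^T=K_1+K_2$, where $K_1$ carries the top $L$ eigenvalues. Then
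$$\|\eta\,\mathrm{tri}(K_1)\|_F^2\le\eta^2L(2s)^4=256Lb^4 .$$
So at most $4096Lb^4=q/b$ singular values of $\eta\,\mathrm{tri}(K_1)$ exceed $1/4$. By Lemma 3,
$$\|\eta\,\mathrm{tri}(K_2)\|\le2\Lambda\eta\rho^2=32\Lambda^3\rho^2/s^2\le2/\Lambda\le1/4 .$$
Thus $\Gamma$ is the sum of a matrix of rank at most $q/b$ and a matrix of norm at most $1/2$. Multiplying by $(I+\Gamma)^{-1}$ gives $T=T_1+T_2$ with $\operatorname{rank}T_1\le q/b$ and $\|T_2\|\le1/2$.

It follows that $T^b-T_2^b=\sum_{j<b}T^jT_1T_2^{b-1-j}$ has rank at most $q$. Moreover,
$$\|T_2^bY\|_F\le2^{-b}\cdot2s\sqrt n\le2s\,2^{-3\Lambda/2}.$$

*The buffer captures the low-rank part.* Let $P_\Phi$ project onto the column space of $\Phi$. The matrix $T^bY$ does not depend on $\Omega$. By Fact A.3 and Markov's inequality,
$$\Pr\big[\|(I-P_\Phi)T^bY\|_F>s/2\big]\le4\sqrt2\cdot2^{-3\Lambda/2}\le2^{-\Lambda}.$$
Outside this event, (5) gives $\|(I-P_\Phi)Y\|\le s$.

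Write the final buffers as $B'=M'^TY$ and $H'=M'^T\Phi$. Step 4 discards only zero combinations from $H'$, so $H'^TH'=\Phi^T\Phi$. Hence the column space of $M'$ contains that of $\Phi$, and
$$\|Y'\|=\|(I-M'M'^T)Y\|\le\|(I-P_\Phi)Y\|\le s.\qquad\square$$

**Lemma 6 Motivation:** We now combine Lemmas 3, 4 and 5 to show that $G$ can stand in for $A$.

**Lemma 6:** With probability at least $0.9$, the following holds for every orthogonal projection $Q$ on $\mathbb R^n$ and every $i$:
$$(1-\gamma)\sigma_i(QA)-\gamma\omega\ \le\ \sigma_i(QG)\ \le\ (1+\gamma)\sigma_i(QA)+\gamma\omega.\tag{6}$$

**Proof:** Fix $\Pi$ satisfying Lemma 4. One of the scales satisfies $3\nu\le\rho<6\nu$, and we consider its chain.

*The chain.* By the identity in Lemma 5, the input $Y$ of every routine satisfies $Y^TY\preceq X^TX$. Hence $\sigma_{L+1}(Y)\le\rho$. This input is fixed once we condition on the earlier routines, so Lemma 5 applies to each routine in turn. There are at most $4\Lambda$ routines. All succeed except with probability $4\Lambda2^{-\Lambda}<0.04$.

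The last routine has $s<8\Lambda^2\rho$. Summing the identities along the chain, at every time $t$ we get
$$0\preceq X^{(t)T}X^{(t)}-S^TS\preceq(8\Lambda^2\rho)^2I.\tag{7}$$

*The dimension limit is never reached.* Suppose that $J=5\Lambda L$ vectors $z_1,\dots,z_J$ are added to $W_\rho$. Each is at distance more than $2\rho$ from the span of the earlier ones. So the parallelepiped they span has volume greater than $(2\rho)^J$.

By (7), $z_jz_j^T\preceq X^TX$. Therefore $z_j=X^Ty_j$ for some $\|y_j\|\le1$, and the volume is at most
$$\sigma_1(X)\cdots\sigma_J(X)\le2^L\rho^{J-L}.$$
This gives $2^{5\Lambda L}<(2/\rho)^L\le2^{(4\Lambda+1)L}$, a contradiction.

So the while loop always ends with $\|S(I-P_{W_\rho})\|\le2\rho$. Let $E_t$ be the sum of the subspaces of all scales after step $t$. It contains $W_\rho$, so (7) gives
$$\|X^{(t)}(I-P_{E_t})\|\le9\Lambda^2\rho\qquad\text{for all }t.\tag{8}$$

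*The guide.* Let $\hat X$ have rows $P_{E_t}x_t$. The rows of $G$ are their coordinates in the final orthonormal list, so $GG^T=\hat X\hat X^T$.

Put $E_{n+1}=\mathbb R^m$. Let $V_{ij}$ be the row of coordinates of $x_i$ in an orthonormal basis of $E_{j+1}\cap E_j^\perp$. The corners of this block matrix represent the matrices in (8). Its upper triangular part represents $X-\hat X$. By Lemma 3,
$$\|X-\hat X\|\le18\Lambda^3\rho\le108\Lambda^3\nu.$$
Combining this with (3) and $128\Lambda^3\nu=\gamma\omega$, we get
$$\big|\,\|G^Ty\|-\|A^Ty\|\,\big|\le\gamma\|A^Ty\|+\gamma\omega\|y\|\qquad\text{for all }y.$$
Replace $y$ by $Qy$ and apply the min-max principle to obtain (6). □

The event of Lemma 6 covers all $Q$ at once, including those chosen by the algorithm. We use it in the following form. Since $\gamma\le1/2$, two applications of (6) show that
$$\sigma_i(QG)\le\sigma_j(G)+\gamma\omega\quad\Longrightarrow\quad\sigma_i(QA)\le\frac{(1+\gamma)\sigma_j(A)+3\gamma\omega}{1-\gamma}\le(1+4\gamma)\sigma_j(A)+6\gamma\omega.\tag{9}$$
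Also $(n+1)\zeta\le(\gamma\omega)^2$, so every threshold used by Algorithm 1 satisfies
$$\sqrt\theta\le\sigma_\ell(G)+\gamma\omega.\tag{10}$$

### 3.3 Additive Error Bound for Steered FD

**Theorem 1:** On the event of Lemma 6, the output $B$, which has $\ell-1$ rows, satisfies
$$0\preceq A^TA-B^TB\preceq\big((1+4\gamma)\sigma_\ell(A)+6\gamma\omega\big)^2I.$$

**Proof:** Take $M$ at step 3 of Algorithm 1, and let $Q=I-MM^T$. Then $A^TA-B^TB=(QA)^T(QA)$. Lemma 1 and (10) give $\|QG\|\le\sigma_\ell(G)+\gamma\omega$. Apply (9). □

**Interpretation:** FD guarantees error $\|A-A_k\|_F^2/(\ell-k)$. This is always at least $\sigma_\ell(A)^2$, and it is much larger for a long flat tail. At $p=2$, we can take $\gamma$ to be any fixed inverse power of $\ell$, and the last term of (1) is only $\mathrm{poly}(\ell,\Lambda)$.

### 3.4 Relative Error Bounds for Steered FD

**Theorem 2:** Let $2\le p<\infty$, $1\le k<\ell$ and $0<\gamma\le1/2$. With probability at least $0.9$, Steered FD outputs a projection $P$ of rank at most $k$ with the following properties.

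**(a)** For all $i$,
$$\sigma_i(A-AP)\le(1+4\gamma)\sigma_{\min(k+i,\ell)}(A)+6\gamma\|A-A_k\|_p.$$

**(b)** For all $s\in[1,p]$,
$$\|A-AP\|_s^s\le(1+8\gamma\ell)^s\big(\|A-A_k\|_s^s+k\,\sigma_\ell(A)^s\big).$$

**(c)** If the algorithm is run with sketch size $\ell+1$ and $\gamma=1/(24p\ell^3)$, then for all $s\in[1,p]$,
$$\|A-AP\|_s^s\le\frac{\ell}{\ell-k}\,\|A-A_k\|_s^s.$$

**Proof:** We work on the event of Lemma 6.

(a) Take $N$ and $Q$ from Lemma 2. The output $P$ projects onto the row space of $N^TA$, so $N^TA(I-P)=0$. Thus $A-AP=QA(I-P)$, and $\sigma_i(A-AP)\le\sigma_i(QA)$. By Lemma 2 and (10),
$$\sigma_i(QG)\le\sigma_{\min(k+i,\ell)}(G)+\gamma\omega .$$
Apply (9).

(b) Define $x_i=\sigma_{\min(k+i,\ell)}(A)$ for $i\le\ell$, and $x_i=\sigma_i(A)$ for $i>\ell$. This vector lists the singular values of $A-A_k$ together with $k$ extra copies of $\sigma_\ell(A)$. Hence
$$\|x\|_s^s=\|A-A_k\|_s^s+k\sigma_\ell(A)^s.$$
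Since $s\le p$, we also have $\omega\le\|x\|_s$. Use (a) for $i\le\ell$ and (2) for $i>\ell$. The triangle inequality and $\ell\ge2$ give
$$\|A-AP\|_s\le(1+4\gamma)\|x\|_s+6\gamma\ell\omega\le(1+8\gamma\ell)\|x\|_s.$$

(c) Here $8\gamma(\ell+1)\le1/(2p\ell^2)$, so $(1+8\gamma(\ell+1))^s\le1+\ell^{-2}$. Also $\sigma_{\ell+1}(A)^s\le\|A-A_k\|_s^s/(\ell+1-k)$. By (b), the ratio is at most
$$\Big(1+\frac1{\ell^2}\Big)\frac{\ell+1}{\ell+1-k}\le\Big(1+\frac{k}{(\ell-k)(\ell+1)}\Big)\frac{\ell+1}{\ell+1-k}=\frac{\ell}{\ell-k}.\qquad\square$$

**Comments:** By (2), part (a) is optimal for each $i\le\ell-k$, up to the terms in $\gamma$. At $s=p=2$, part (c) is the best case of the main theorem of [13]. Part (b) sharpens it: apart from the factor in $\gamma$, the excess $k\|A-A_k\|_F^2/(\ell-k)$ becomes $k\sigma_\ell(A)^2$.

### 3.5 Time Complexity

During the stream, each rank reduction drops one direction. It can be applied to $B$ by one Householder reflection, in $O(\ell d)$ time. Applying $\Pi$ takes $O(d\log d+m)$ time. The remaining work is $m\cdot\mathrm{poly}(\ell,L,\Lambda)$. So each row costs
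$$O(\ell d+d\log d)+d^{1-2/p}(\ell\Lambda/\gamma)^{O(p)}.$$

### 3.6 Space Complexity

The buffer $B$ holds at most $\ell d$ numbers and is updated in place. The transform needs $O(d+m)$ numbers. There are $O(\Lambda^2)$ copies of Algorithm 4, each using $O(bhm+h^2)$ numbers, with $h=O(L\Lambda^5)$. The subspaces need $O(Rm)$ numbers, and Algorithm 2 needs $O(R^2+\ell^2)$.

Including workspace, the total is $\ell d+O(d+\ell^2)+(m+L)L\Lambda^{O(1)}$, which gives (1). With $\ell=k+\lceil k/\epsilon\rceil$, Theorem 2(c) gives ratio $1+\epsilon$ in space
$$O(dk/\epsilon)+d^{1-2/p}(pk\Lambda/\epsilon)^{O(p)}.$$
For fixed $p$, this is $O(dk/\epsilon)$ once $d$ exceeds a polynomial in $k\Lambda/\epsilon$.

## 4. DETERMINISTIC SKETCHES FOR CONCAVE COSTS

For exponents up to 2, no guide is needed. We use only two properties of a sketch $B$: for some $\Delta\ge0$ and $w>k$,
$$0\preceq A^TA-B^TB\preceq\Delta I,\qquad\|A\|_F^2-\|B\|_F^2\ge w\Delta.\tag{11}$$
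FD satisfies them with $w=\ell$ [6, 5]. For GFD they are Lemma 3 of [13]. In this section and the next, $\lambda_i=\sigma_i(A)^2$.

**Lemma 7 Motivation:** A single counting function, the finite-dimensional spectral shift function, describes the excess error for all costs at once.

**Lemma 7:** Let $P$ be an orthogonal projection of rank $k$. Put $\mu_i=\sigma_i(A-AP)^2$ and $\xi(x)=\#\{i:\lambda_{k+i}\le x<\mu_i\}$. Then $0\le\xi\le k$, and $\xi(x)=0$ for $x\ge\lambda_1$. For every locally absolutely continuous $f$ on $[0,\infty)$ with $f(0)=0$,
$$\sum_if(\mu_i)-\sum_{i>k}f(\lambda_i)=\int_0^\infty f'(x)\xi(x)\,dx.$$

**Proof:** By (2), $\lambda_{k+i}\le\mu_i\le\lambda_i$. If exactly $r$ of the $\lambda_i$ exceed $x$, then every index counted by $\xi(x)$ satisfies $r-k<i\le r$. This gives the claims about $\xi$. For the identity, write $f(\mu_i)-f(\lambda_{k+i})$ as an integral and sum over $i$. □

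**Theorem 3:** Suppose $B$ satisfies (11), and let $P$ project onto its top $k$ right singular vectors. For every continuous, concave, nondecreasing $f$ on $[0,\infty)$ with $f(0)=0$,
$$\sum_if\big(\sigma_i(A-AP)^2\big)\le\frac{w}{w-k}\sum_{i>k}f(\lambda_i).$$
In particular, $\|A-AP\|_p^p\le\frac{w}{w-k}\|A-A_k\|_p^p$ for all $0<p\le2$.

**Proof:** Let $P_*$ project onto the top $k$ right singular vectors of $A$. By (11),
$$\|AP\|_F^2\ge\|BP\|_F^2\ge\|BP_*\|_F^2\ge\|AP_*\|_F^2-k\Delta.$$
Lemma 7 with $f(x)=x$ now gives $\int\xi\le k\Delta$. If $\Delta=0$ we are done, so assume $\Delta>0$.

Let $c\ge0$ be the right derivative of $f$ at $\Delta$. Since $f'$ is nonincreasing and $0\le\xi\le k$,
$$\int f'\xi=\int(f'-c)\xi+c\int\xi\le k\int_0^\Delta(f'-c)+ck\Delta=kf(\Delta).$$

It remains to bound $f(\Delta)$. The $i$-th eigenvalue of $A^TA-B^TB$ is at most $\min(\lambda_i,\Delta)$, and its trace is at least $w\Delta$. So $\sum_{i>k}\min(\lambda_i,\Delta)\ge(w-k)\Delta$. Concavity and monotonicity give $f(x)\ge f(\Delta)\min(x,\Delta)/\Delta$. Therefore $\sum_{i>k}f(\lambda_i)\ge(w-k)f(\Delta)$, and Lemma 7 completes the proof. □

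## 5. OPTIMALITY OF THE SKETCH SIZE

Woodruff [20] proved an $\Omega(dk/\epsilon)$ bound for $p=2$. Lemma 7 lets us treat all $p$ with one family of inputs.

**Theorem 4:** For every $p>0$ there is $c=c_p>0$ such that the following holds for $\epsilon\le c$ and $d\ge k/\epsilon$. Suppose a one-pass algorithm outputs, with probability at least $2/3$, a projection $P$ of rank at most $k$ with
$$\|A-AP\|_p^p\le(1+\epsilon)\|A-A_k\|_p^p .$$
Then it uses $\Omega(c\,dk/\epsilon)$ bits, even on integer matrices with entries of magnitude at most $\sqrt d$.

**Proof:** Let $a=10^{-4}$, $f(x)=x^{p/2}$ and $\beta=\min_{[a,3]}f'$. Choose $c\le a\beta3^{-p/2}$, also smaller than a suitable absolute constant. Let $N=\lfloor ck/\epsilon\rfloor\ge k$, and let $D\in(d/8,d/2]$ be a power of 4.

*The input.* Alice holds a uniformly random $X\in\{\pm D^{-1/2}\}^{N\times D}$. Bob holds a uniformly random position $(i_0,j_0)$ and wants the sign of that entry. He picks a random $k$-subset $\mathcal I\subseteq[N]$ containing $i_0$.

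Alice streams the rows $(x_i,e_i)$ for $i\in[N]$ and sends the memory state to Bob. He then streams $(0,e_i)$ for $i\in\mathcal I$, in increasing order. Rows are padded with zeros to length $d$. Call the resulting matrix $A$. Multiplying it by $\sqrt D$ makes it integral and does not affect the guarantee.

By Fact A.4, with probability at least $0.99$ there is $\tilde X$ with orthonormal rows and $\|X-\tilde X\|\le a$. Assume this event, and assume that the algorithm succeeds. We may take $P$ to have rank exactly $k$, since enlarging it cannot increase the error.

Define $\tilde A$ from $\tilde X$ in the same way, and put $\tilde C=\tilde A^T\tilde A$. In the bases $(\tilde x_i,e_i)$, the nonzero part of $\tilde C$ is a direct sum of the blocks
$$\begin{pmatrix}1&1\\1&2\end{pmatrix}\ \ (i\in\mathcal I),\qquad\begin{pmatrix}1&1\\1&1\end{pmatrix}\ \ (i\notin\mathcal I).$$
Its top $k$ eigenvalues equal $(3+\sqrt5)/2$, and the others are at most 2. It follows that $\|A\|^2\le3$ and $\|A^TA-\tilde C\|\le4a$. Let $\tilde P$ project onto the top $k$ eigenvectors of $\tilde C$.

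*The output is close to $\tilde P$.* The matrix $A-A_k$ has rank at most $N$. By Lemma 7,
$$\int f'\xi\le\epsilon N3^{p/2}\le a\beta k.$$
Splitting the integral of $\xi$ at $a$ gives $\int\xi\le2ak$. In other words, $\|AP\|_F^2\ge\|A_k\|_F^2-2ak$. Passing to $\tilde C$ and using its eigenvalue gap,
$$10ak\ge\operatorname{tr}(\tilde P\tilde C)-\operatorname{tr}(P\tilde C)\ge\tfrac12\big(k-\operatorname{tr}P\tilde P\big)=\tfrac14\|P-\tilde P\|_F^2 .$$

*Decoding.* For $i\in\mathcal I$ and $j\le D$, we have $\tilde P_{D+i,j}=\tilde X_{ij}/\sqrt5$. Hence
$$\sum_{i\in\mathcal I,\ j\le D}\big(\sqrt5\,P_{D+i,j}-X_{ij}\big)^2\le\big(\sqrt{200ak}+a\sqrt k\big)^2\le k/10.$$
A wrong sign contributes at least $1/D$ to this sum. So at least $90\%$ of these entries of $P$ have the correct sign.

Given $X$, $\mathcal I$ and the algorithm's coins, Bob's position is uniform in $\mathcal I\times[D]$. He therefore succeeds with probability at least $0.9\,(2/3-0.01)>0.59$. The $ND$ signs are independent. By Fano's inequality, the message has at least $(1-H_2(0.59))ND=\Omega(c\,dk/\epsilon)$ bits, where $H_2$ is the binary entropy. □

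## 6. DISCUSSION

Unlike FD, Steered FD is randomized and needs the parameter $\Lambda$. Its lower-order term has large constants and an exponent that grows with $p$. The result is therefore asymptotic, and it does not cover the spectral norm. We have not analysed rounding errors or run experiments. The upper bounds count numbers while the lower bound counts bits, as in the known results for $p=2$ [5, 20]. For $p>2$ we do not know whether $O(dk/\epsilon)$ numbers suffice when $d$ is only slightly larger than $k/\epsilon$.

FD sketches of separate streams can be merged. For $p>4$, this property is incompatible with memory linear in $d$. Price and Xun [16, Theorem 1.3] show that a mergeable summary needs $\Omega(d^2/\varrho^2)$ bits to find the top eigenvector to squared sine error $0.1$ when $\sigma_1^2/\sigma_2^2\ge\varrho$. A rank-one projection within a factor 2 of optimal in Schatten $p$-norm has squared sine error at most $4d^{2/p}/\varrho$. Taking $\varrho=40d^{2/p}$ shows that mergeable summaries need $\Omega(d^{2-4/p})$ bits.

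## 7. CONCLUSIONS

The relative error bound $\ell/(\ell-k)$ can be attained in one pass in every Schatten $p$-norm with $p<\infty$. For $p\le2$, FD attains it. For $p>2$, FD does not, but a sketch steered by short guide vectors does, and it also controls every singular value of the residual. For fixed $p$ and large $d$, the memory is $O(dk/\epsilon)$ numbers, and $\Omega(dk/\epsilon)$ bits are necessary.

## APPENDIX

## A. PROBABILISTIC FACTS

**Fact A.1** (Rademacher series [17]). For fixed $z_i\in\mathbb R^n$ and independent uniform signs $\varepsilon_i$,
$$\Pr\Big[\big\|\textstyle\sum_i\varepsilon_iz_i\big\|\ge u\Big]\le(n+1)\exp\Big(-\frac{u^2}{2\sum_i\|z_i\|^2}\Big).$$

**Fact A.2** (Matrix Bernstein inequality [17]). Let $Y_i$ be independent symmetric $n\times n$ matrices with mean zero. Suppose $\|Y_i\|\le c$ and $\|\sum_i\mathbb EY_i^2\|\le v$. Then
$$\Pr\Big[\big\|\textstyle\sum_iY_i\big\|\ge u\Big]\le2n\exp\Big(-\frac{u^2}{2(v+cu/3)}\Big).$$

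**Fact A.3** ([7, Theorem 10.5]). Let $F$ be a fixed matrix and $q\ge2$. Let $\Omega$ be a standard Gaussian matrix with $2q+1$ columns, and let $P_{F\Omega}$ project onto the column space of $F\Omega$. Then
$$\mathbb E\|(I-P_{F\Omega})F\|_F\le\sqrt2\,\|F-F_q\|_F .$$
The size condition in [7] can always be met by padding $F$ with zero rows and columns.

**Fact A.4** ([19, Theorem 4.6.1]). There is an absolute constant $C_0$ such that, for $N\le D$, the singular values of an $N\times D$ matrix of independent uniform signs all lie within $C_0(\sqrt N+u)$ of $\sqrt D$, with probability at least $1-2e^{-u^2}$.
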